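# On the Number of Labellings Needed to Learn Almost Every Argumentation Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The attacks amongst $n$ arguments can be learned, up to indistinguishability, from the $n(n+1)/2$ grounded labellings in which one or two arguments are expressed. In this paper, we determine how far this bound of Riveret and Governatori can be improved for almost all of the $2^{n^2}$ argumentation graphs. The smallest set of labellings that determines such a graph has size $(3/16+o(1))\,n^2/\log_2 n$. An active learner comes within a factor $4+o(1)$ of this optimum in two rounds of observations, whereas one round requires $(1/2-o(1))\,n^2$ labellings. A stream of independent labellings from the most favourable distribution determines the graph after $(\tfrac38\ln 2+o(1))\,n^2$ draws. We prove the corresponding results for random graphs with any fixed attack probability in $(0,1)$, with or without self-attacks.

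**Keywords:** Probabilistic Abstract Argumentation; Structure Learning; Lower Bounds.

## 1. INTRODUCTION

In probabilistic abstract argumentation, the set of expressed arguments varies from one occasion to another, and the statuses of the arguments vary with it. Riveret and Governatori [17] proposed to recover an unknown attack relation from these statuses. They showed that the $n(n+1)/2$ *key labellings*, which express one or two arguments, always suffice. They also remarked that fewer labellings may do, since one labelling can isolate several pairs at once. This paper asks how much can be saved on a typical graph, by this or any other means.

A counting argument leaves room for a large saving. A graph is described by $n^2$ bits and a labelling displays $n$ statuses, so counting only demands $\Omega(n)$ labellings. We show that the possible saving is just a logarithmic factor. The obstacle is a class of attacks that become visible only when they are the sole reason for an argument to be undecided. Table 1 gives the results.

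| Choice of the expressed arguments | Number of labellings | Theorem |
|---|---|---|
| Best choice, knowing the graph | $\frac{3}{16}\,n^2/\log_2 n$ | 8 |
| Learner, any number of rounds | at least $\frac{3}{16}\,n^2/\log_2 n$ | 5 |
| Learner, two rounds | at most $\frac34\,n^2/\log_2 n$ | 7 |
| Learner, one round | $\frac12\,n^2$ | 9 |
| Independent draws, best distribution for the graph | $\frac{3\ln 2}{8}\,n^2$ | 11 |
| Independent draws, best distribution fixed in advance | $\Theta(n^2\log n)$ | 11 |

**Table 1: Noise-free grounded labellings needed to identify a uniformly random graph up to indistinguishability. Factors $1+o(1)$ are omitted.**

Work following [17] has largely concerned the construction of graphs from given data. For example, [15] studied synthesis from extensions, [14] the complexity of finding consistent attacks, and [4] the representation of all graphs compatible with some labellings. The elicitation of attacks by questions is discussed in [12]. Our concern is the amount of data required, and we know of no earlier improvement on the key labellings for almost all graphs.

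Outside argumentation, the closest problem is the reconstruction of an undirected graph from maximal independent sets of its induced sub-graphs [11, 13]. The lower bounds there are worst-case bounds in terms of the maximum degree, obtained from specially built graphs. Our bound on determining sets of labellings holds for almost every individual graph, and it has the exact leading constant.

Our upper bounds borrow two combinatorial ideas. One is that a nearly complete graph can be split into large induced matchings [5, 1]. The other is Bollobás's method of repeatedly removing a structure whose absence is exponentially unlikely [6]; see [8] for partitions of random graphs into induced matchings. A learner has the additional difficulty that it does not know which pairs are isolated from one another. We overcome it by confining all the required knowledge to a sparse set of pairs fixed in advance.

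Sections 2 and 3 give the framework and the problem. Section 4 proves the general lower bound, Section 5 shows how to approach it, and Section 6 treats streams. Section 7 concludes.

## 2. ABSTRACT ARGUMENTATION

We use the grounded semantics [7] in its labelling form [2], with unexpressed arguments treated as in [17].

**DEFINITION 1 (ARGUMENTATION GRAPH).** *An* argumentation graph $G$ *consists of a finite set $\mathcal A$ of arguments and an attack relation ${\rightsquigarrow}\subseteq\mathcal A\times\mathcal A$. The sub-graph induced by $S\subseteq\mathcal A$ is denoted $G[S]$.*

We write $n=|\mathcal A|$, $Z$ for the set of self-attacking arguments, and $N=\mathcal A\setminus Z$. A *pair* is a set of two distinct arguments.

**DEFINITION 2 (GROUNDED LABELLING).** *Given a set $S$ of* expressed *arguments, the labelling $L_G(S)$ assigns* off *to the arguments outside $S$. Within $G[S]$, the following rules are applied to unlabelled arguments for as long as possible:*

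- *label an argument* in *if all its attackers are labelled* out;
- *label an argument* out *if one of its attackers is labelled* in.

*The remaining arguments of $S$ are labelled* un.

The order of application is immaterial. Indeed, the outcome is a complete labelling of $G[S]$, and each label assigned by a rule is shared by all complete labellings. The outcome is thus the usual grounded labelling.

**DEFINITION 3 (KEY LABELLING).** *A labelling $L_G(S)$ is a* key labelling *if $|S|\in\{1,2\}$.*

## 3. PROBLEM SETTING

Two graphs $G$ and $X$ on $\mathcal A$ are *indistinguishable* if $L_G(S)=L_X(S)$ for every $S$. The problem is the following.

**Given:**

- the set $\mathcal A$, and labellings $L_G(S_1),L_G(S_2),\dots$ of an unknown source graph $G$,

**find:**

- a graph indistinguishable from $G$, using as few labellings as possible.

A *learner* chooses the sets $S_i$, possibly at random and in the light of earlier answers. It *succeeds* if it returns such a graph. A *round* is a batch of sets chosen before any of their labellings is seen. Our lower bounds place no limit on computation.

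We also consider the best choice of sets for a particular graph, that is, its smallest teaching set in the sense of [9].

**DEFINITION 4 (DETERMINING FAMILY).** *A family $\mathcal S$ of sets* determines *$G$ if every graph $X$ with $L_X(S)=L_G(S)$ for all $S\in\mathcal S$ is indistinguishable from $G$. The least size of such a family is denoted $\tau(G)$.*

**DEFINITION 5 (RANDOM SOURCE GRAPH).** *Fix $0<p<1$ and $0\le\sigma<1$. In a* random source graph*, each attack between distinct arguments is present with probability $p$ and each self-attack with probability $\sigma$, all independently. We set*

$$q=1-p,\qquad \ell=\log_{1/q}n,\qquad \kappa=(1-\sigma)^2p^2+\sigma(1-\sigma)p .$$

The choice $p=\sigma=1/2$ gives the uniform distribution on all graphs, with $\ell=\log_2 n$ and $\kappa=3/16$. The choice $\sigma=0$ excludes self-attacks.

Throughout, $\varepsilon\in(0,1)$ is an arbitrary constant, $\log$ has base 2, and *with high probability* (w.h.p.) means with probability tending to 1 as $n\to\infty$.

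## 4. EXPOSING ATTACKS

We first single out the attacks that are hard to observe.

**DEFINITION 6 (MASKED AND CRITICAL ATTACKS).** *An attack $A\rightsquigarrow B$ with $A\ne B$ is* masked *if $A\rightsquigarrow A$ or $B\rightsquigarrow A$. It is* critical *if it is masked and $B\in N$.*

**DEFINITION 7 (EXPOSURE).** *A set $S$* exposes *a masked attack $A\rightsquigarrow B$ if, in $L_G(S)$, both arguments are* un *and $A$ is the only* un *attacker of $B$.*

Only critical attacks can be exposed, because an undecided self-attacker is an undecided attacker of itself. Moreover, if every member of $S$ has at least two attackers in $S$, then all members are undecided and $S$ exposes nothing.

**THEOREM 1 (DELETION).** *Let $e$ be a masked attack of $G$. If $S$ does not expose $e$, then $L_{G-e}(S)=L_G(S)$. If $e$ is critical, then $G-e$ is distinguishable from $G$.*

PROOF. Let $e$ be $A\rightsquigarrow B$. We may assume $A,B\in S$. Take a run of the rules in $G[S]$.

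No step labels $B$ out on account of $A$ being in. Otherwise, when $A$ was labelled in, all its attackers would already have been out. But these include $A$ or $B$, both unlabelled at that time. Hence every step is also valid without $e$.

At the end of the run, the only further step that deleting $e$ could permit is to label $B$ in. This requires that $B$ is unlabelled and that all its attackers other than $A$ are out. Since no rule applies in $G[S]$, the argument $A$ is then neither in nor out. Thus $S$ would expose $e$.

Finally, if $e$ is critical, then $B$ is un in $L_G(\{A,B\})$, whereas it is unattacked in $(G-e)[\{A,B\}]$. □

The *kernel* $G^*$ is obtained by deleting all masked attacks on members of $Z$. It is the grounded kernel of [16]. The next fact is known (see [3, 17]), and we include a proof since we use its details.

**THEOREM 2 (KERNEL).** *The graphs $G$ and $G^*$ are indistinguishable. The attacks of $G^*$ within a pair can be read from the key labellings of that pair and of its members. Hence two graphs are indistinguishable iff their kernels are equal.*

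PROOF. Delete the attacks in question one at a time. Each remains masked until its turn, because self-attacks and attacks on $N$ are retained. None can be exposed, so Theorem 1 gives the first claim.

The singletons reveal $Z$. If $B\in N$, then $A\rightsquigarrow B$ iff $B$ is not labelled in by $L_G(\{A,B\})$. If $B\in Z$, then there is an unmasked attack $A\rightsquigarrow B$ iff $B$ is labelled out by $L_G(\{A,B\})$. □

Let $M(G)$ be the number of critical attacks. Let $\beta(G)$ be the largest size of a set $T$ in which every member has at most one attacker in $T$.

**THEOREM 3 (EXPOSURE BOUND).** *In any graph $G$, a set exposes at most $\beta(G)$ attacks, and a determining family exposes every critical attack. Thus $\tau(G)\ge M(G)/\beta(G)$.*

PROOF. The attacks exposed by one set have distinct targets. These targets are undecided and each has exactly one undecided attacker, so there are at most $\beta(G)$ of them. The second claim follows from Theorem 1. □

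**EXAMPLE 1.** Suppose that all distinct arguments attack each other and none attacks itself. Every attack is critical and is exposed only by its own pair. Also, adding a self-attack to $A$ changes only $L_G(\{A\})$. All $n(n+1)/2$ key labellings are therefore indispensable.

In contrast, suppose that each pair carries exactly one attack and there are no self-attacks. For each $A$, express $A$ with its targets. Then $A$ alone is in and the others are out. In any graph with this labelling, $A$ must be unattacked within the set and must attack all the others. So $n$ labellings determine each of these $2^{n(n-1)/2}$ graphs.

A learner might try to guess the attacks that it has not exposed. On a random source graph this is of little use.

**THEOREM 4 (GUESSING).** *For any learner and any $t>0$, the probability that it succeeds on a random source graph while leaving at least $t$ critical attacks unexposed is at most $p/(qt)$.*

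PROOF. By conditioning on its random choices, we may assume that the learner is deterministic. Let $\mathcal E$ be the set of graphs on which the event occurs. Consider $G\in\mathcal E$ and an unexposed critical attack $e$.

By Theorem 1, the learner has the same run on $G-e$ as on $G$. Its output has the same attacks on $N$ as $G$, by Theorem 2. So $e$ can be recovered from $G-e$: it is the only attack on $N$ that occurs in the output and is missing from $G-e$.

The map $(G,e)\mapsto G-e$ is therefore injective. Since $\Pr(G-e)=(q/p)\Pr(G)$, we obtain $t\,(q/p)\Pr(\mathcal E)\le1$. □

**THEOREM 5 (LOWER BOUND).** *A random source graph satisfies w.h.p.*

$$M(G)=(\kappa+o(1))n^2,\qquad \beta(G)\le(1+o(1))\ell,\qquad \tau(G)\ge(1-o(1))\kappa n^2/\ell .$$

*Any learner has probability $o(1)$ of succeeding with at most $(1-\varepsilon)\kappa n^2/\ell$ labellings.*

PROOF. Let $M_1$ count the mutually attacking pairs in $N$, and $M_2$ the attacks from $Z$ to $N$. Then $M(G)=2M_1+M_2$. W.h.p. $|Z|=(\sigma+o(1))n$, and given $Z$ both counts are binomial. This yields the estimate of $M(G)$.

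In a fixed set of $s\ge2$ arguments, a given member has at most one attacker amongst the others with probability at most

$$s\,q^{s-2}. \tag{1}$$

These events are independent for different members. The property defining $\beta$ passes to subsets, so $\Pr(\beta(G)\ge s)\le(nsq^{s-2})^s$. This tends to 0 for $s=\lceil(1+\delta)\ell\rceil$ and every fixed $\delta>0$.

Theorem 3 now gives the bound on $\tau(G)$. It also shows that, w.h.p., every family of at most $(1-\varepsilon)\kappa n^2/\ell$ sets leaves at least $\varepsilon\kappa n^2/2$ critical attacks unexposed. Theorem 4 completes the proof. □

## 5. LEARNING ATTACKS IN PARALLEL

Call a pair *free* if no attack of $G^*$ joins its two members. A *$k$-matching* is a set of $k$ disjoint pairs. Its *cross pairs* are the $2k(k-1)$ pairs that join two different members of the matching. If all cross pairs are free, then expressing the $2k$ arguments displays $k$ key labellings at once.

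To exploit this, a learner must know beforehand that the cross pairs are free. We show that it suffices to inspect a sparse set of pairs, which we call a *scaffold*.

**DEFINITION 8 (ISOLATED MATCHING).** *Given a set $\Gamma$ of pairs, a matching is* $\Gamma$-isolated *if all its cross pairs are free and belong to $\Gamma$.*

We use Janson's inequality [10, Chapter 2] in the following form. Select the elements of a finite set independently at random. For a family of subsets $D_i$, let $E_i$ be the event that all of $D_i$ is selected. Put $\mu=\sum_i\Pr(E_i)$ and $\Delta=\sum\Pr(E_i\cap E_j)$, where the sum is over ordered $(i,j)$ with $D_i\cap D_j\neq\emptyset$, including $i=j$. Then the probability that no $E_i$ occurs is at most $\exp(-\mu^2/(2\Delta))$.

**THEOREM 6 (SCAFFOLD).** *Let $k=\lfloor(1-\varepsilon)\ell/2\rfloor$. For large $n$, there is a set $\Gamma$ of at most $n^2/\log^5n$ pairs, independent of the graph and computable in polynomial time, such that a random source graph has the following properties w.h.p.*

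*(a) Every set $F$ of more than $n^2/\log^5n$ pairs contains a $\Gamma$-isolated $k$-matching.*

*(b) For a constant $c>0$, a $\Gamma$-isolated $\lfloor c\log n\rfloor$-matching can be found in every such $F$ in polynomial time, given the free pairs of $\Gamma$.*

PROOF. Call a pair *blank* if no attack of $G$ joins its members. Blank pairs are free, and pairs are blank independently with probability $\rho=q^2$. Note that $\rho^{-k}\le n^{1-\varepsilon}$.

*Construction.* Put

$$\lambda=\lceil\log n\rceil,\qquad h=\lambda^6,\qquad w=\lambda^{16},\qquad d=\lceil7\log\lambda\rceil+1 .$$

Let $m$ be the least multiple of $w$ with $mh^d\ge n$. As $h^d=n^{o(1)}$, we have $m=n^{1-o(1)}$ and $n':=mh^d=(1+o(1))n$. Add $n'-n$ dummy arguments, whose pairs are also blank independently with probability $\rho$. They do not occur in $F$, and hence will not occur in the matching found.

Identify the arguments with $[h]^d\times[m]$, where $[h]=\{1,\dots,h\}$. Let $\Gamma$ consist of the pairs $\{(x,a),(y,b)\}$ such that $x$ and $y$ agree in some coordinate. Then $|\Gamma|\le(d/h)n'^2/2\le n^2/\log^5n$.

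If $x$ and $y$ differ in every coordinate, then $\{x,y\}$ is one of the $2^{d-1}$ *diagonals*, or antipodal pairs, of the *cube* $\prod_i\{x_i,y_i\}$. The $m^2$ pairs $\{(x,a),(y,b)\}$ are said to lie on this diagonal. Distinct diagonals of a cube are disjoint, and any end of one agrees with any end of the other in some coordinate. Consequently, pairs lying on distinct diagonals of one cube form a matching whose cross pairs belong to $\Gamma$.

Split the pairs on each diagonal into $w$ *cells* according to $a+b \bmod w$. A cell has $m^2/w$ pairs, and an argument lies in at most $m/w$ of them. Call a cell *rich* if $F$ contains at least a fraction $1/h$ of it. If every cube had fewer than $k$ diagonals with a rich cell, then

$$|F|\le\Big(\frac dh+\frac1h+\frac{k}{2^{d-1}}\Big)\frac{n'^2}{2}\le\frac{n^2}{\log^5n}.$$

So $F$ contains a *system*: sets $F_1,\dots,F_k$, each with at least $m^2/(hw)$ pairs, lying in cells on distinct diagonals of one cube.

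*Part (a).* The number of possible systems is at most

$$\big(n'^2\,2^{m^2/w}\big)^k=\exp\big(O(m^2/\lambda^{15})\big). \tag{2}$$

Fix one of them. For each $\mathbf e\in F_1\times\dots\times F_k$, consider the event that all cross pairs of $\mathbf e$ are blank. In Janson's inequality for these events,

$$\Delta/\mu^2=\mathbb E\big[\rho^{-\gamma}\,\mathbf 1_{\gamma\ge1}\big],$$

where $\gamma$ counts the common cross pairs of two independent uniform tuples $\mathbf e,\mathbf e'$.

A uniform member of $F_i$ contains a given argument with probability at most $h/m$. It equals a given pair with probability at most $hw/m^2$. Since $h\le w$, the tuple $\mathbf e'$ contains $j$ given arguments of $\mathbf e$ with probability at most $(\sqrt{hw}/m)^j$.

If the tuples share exactly $j$ arguments, then $\gamma\le\binom j2$. If $j=2$ and $\gamma\ge1$, the two arguments belong to different members of $\mathbf e$, and the better bound $(h/m)^2$ applies. With $\theta=2k\sqrt{hw}/m=n^{-1+o(1)}$, we get

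$$\frac{\Delta}{\mu^2}\le\frac1\rho\Big(\frac{2kh}{m}\Big)^2+\sum_{j=3}^{2k}\theta^j\rho^{-\binom j2}.$$

The terms with $3\le j\le6/\varepsilon$ are at most $n^{-3+o(1)}$. For larger $j\le 2k$, we use $\rho^{-\binom j2}\le\rho^{-kj}\le n^{(1-\varepsilon)j}$, so that each term is at most $n^{-\varepsilon j/2}\le n^{-3}$. Hence $\Delta/\mu^2=O(\lambda^{14}/m^2)$.

The system thus lacks a tuple with blank cross pairs with probability $\exp(-\Omega(m^2/\lambda^{14}))$. By (2), w.h.p. every system has such a tuple.

*Part (b).* By Hoeffding's inequality and a union bound, w.h.p. all disjoint sets $U,U'$ are joined by $\rho|U||U'|+O(n^{3/2})$ blank pairs.

Let $D,D'$ be sets of pairs on two distinct diagonals of a cube. The number of $(e,e')\in D\times D'$ with four blank cross pairs is then

$$\rho^4|D||D'|+O(n^{7/2}).$$

To see this, replace the four indicators of blankness by $\rho$ one at a time. For each choice of the two arguments not involved in the replaced indicator, the other factors define sets $U,U'$, and the error is $O(n^{3/2})$.

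Call $e,e'$ *compatible* if their cross pairs are free. If $|D'|\ge n^{1.8}$, then fewer than $n^{1.8}$ pairs on the first diagonal are compatible with less than a fraction $\rho^4/2$ of $D'$. Otherwise, taking those pairs as $D$ would contradict the estimate.

Choose $c>0$ so that $k'=\lfloor c\log n\rfloor$ satisfies $k'\le k$ and $(\rho^4/2)^{k'}\ge n^{-0.1}$. For $i=1,\dots,k'$, pick a pair in $F_i$ compatible with at least a fraction $\rho^4/2$ of each later $F_j$, and discard the incompatible pairs from those sets. All sets retain at least $n^{1.9-o(1)}>kn^{1.8}$ pairs, so a suitable pair always exists. □

Algorithm 1 inspects the scaffold in a first round, and all other pairs in a second.

---

**Algorithm 1** Two-round attack learning.

1. Observe the labellings of all singletons and all pairs in $\Gamma$.
2. Read off $Z$ and the free pairs of $\Gamma$.
3. Let $F$ be the set of pairs outside $\Gamma$ that are not contained in $Z$.
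4. **While** $F$ contains a $\Gamma$-isolated $k$-matching, record one and remove its pairs from $F$.
5. Observe the labelling of the union of each recorded matching, and of each pair left in $F$.
6. **Return** the kernel given by Theorem 2.

---

**THEOREM 7 (TWO ROUNDS).** *Algorithm 1 succeeds on every graph, in time $n^{O(\log n)}$. On a random source graph, it uses w.h.p. at most*

$$\Big(\frac{1-\sigma^2}{1-\varepsilon}+o(1)\Big)\frac{n^2}{\ell}$$

*labellings. A polynomial-time variant also always succeeds, and uses $O(n^2/\log n)$ labellings w.h.p.*

PROOF. On the union of a recorded matching, $G^*$ has no attack between different pairs. By Theorem 2, the observed labelling restricts to the key labelling of each pair. Two members of $Z$ expressed alone are both undecided. So all key labellings are known in line 6, and the output is $G^*$. Exhaustive search in line 4 gives the time bound.

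W.h.p. $F$ initially has at most $(1-\sigma^2+o(1))n^2/2$ pairs, and each recorded matching removes $k$ of them. By Theorem 6(a), the other observations number at most $n+2n^2/\log^5n$. For the variant, use the procedure of Theorem 6(b) in line 4 until it fails. □

When the graph is known to whoever chooses the sets, only the critical attacks need this parallel treatment. The lower bound is then attained.

**THEOREM 8 (FEWEST LABELLINGS).** *A random source graph satisfies $\tau(G)=(1+o(1))\,\kappa n^2/\ell$ w.h.p.*

PROOF. By Theorem 5, only the upper bound remains. Besides Theorem 6(a), the following properties hold w.h.p.

(i) Every set of at least $n/\log^2n$ arguments contains $2k$ arguments all of whose pairs are free. Indeed, by Chernoff's inequality and a union bound over at most $2^n$ sets, each such set contains $\Omega(n^2/\log^4n)$ blank pairs. Theorem 6(a) applies to these pairs.

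(ii) For each $A$, let $U_A$ be the set of arguments forming a blank pair with $A$. Then every $B\in U_A$ has an attacker in $U_A$. Indeed, each third argument is such an attacker independently with probability $pq^2$, and $n^2(1-pq^2)^{n-2}\to0$.

We express the following sets:

1. every singleton;
2. for each $A\in N$, the set $S_A$ of all arguments that do not attack $A$;
3. the unions of $\Gamma$-isolated $k$-matchings removed successively from the $M_1$ mutually attacking pairs in $N$, and each of the at most $n^2/\log^5n$ pairs left over;
4. for each $C\in Z$, the sets $\{C\}\cup I$, where the sets $I$ partition the targets of $C$ in $N$. By (i), we can take attack-free sets of size $2k$ and fewer than $n/\log^2n$ singletons.

The number of these sets is at most

$$\frac{M_1}{k}+\frac{M_2}{2k}+O\Big(\frac{n^2}{\log^2n}\Big)=\Big(\frac{\kappa}{1-\varepsilon}+o(1)\Big)\frac{n^2}{\ell}.$$

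Suppose that $X$ agrees with $G$ on all of them. The singletons force $X$ to have the same self-attacks as $G$.

Let $A\in N$. In $L_G(S_A)$, the argument $A$ is in, its targets are out, and by (ii) the remaining set $U_A$ is undecided. As $A$ is the only argument labelled in, any run in $X[S_A]$ must start with $A$. Hence $A$ is unattacked in $X[S_A]$, and its targets there are exactly the arguments labelled out. We obtain two facts:

- every attack of $X$ on $N$ is an attack of $G$;
- for $A\in N$ and $B\in S_A$, the graphs agree on whether $A\rightsquigarrow B$.

Now consider an attack $A\rightsquigarrow B$ of $G$ with $B\in N$. If it is unmasked, then $A\in N$ and $B\in S_A$, so it belongs to $X$. If it is critical, then in some set of type 3 or 4, $B$ is undecided and $A$ is its only expressed attacker in $G$. Were the attack missing from $X$, the first fact would leave $B$ unattacked in that set, and $B$ would be labelled in.

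So the graphs have the same attacks on $N$. In either graph, the unmasked attacks on a member $C$ of $Z$ from other arguments are therefore the attacks $A\rightsquigarrow C$ with $A\in N$ and $C\in S_A$. These agree by the second fact. Thus $X^*=G^*$, and the family determines $G$. Since $\varepsilon$ is arbitrary, the theorem follows. □

The second round of Algorithm 1 is necessary. In one round, not even a fixed fraction of the key labellings can be saved.

**THEOREM 9 (ONE ROUND).** *A learner that observes at most $(1-\varepsilon)n^2/2$ labellings in a single round succeeds on a random source graph with probability $o(1)$.*

PROOF. Fix the chosen family $\mathcal S$; our estimates will be uniform in it. By Theorem 4, it suffices to show that w.h.p. at least $n^{1-o(1)}$ critical attacks are unexposed.

Let $r=1-\sqrt q$. Generate the attacks between distinct arguments as the union of independent graphs $G_1,G_2$, each with attack probability $r$. Draw the self-attacks separately. We first reveal only $G_1$.

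Call $S\in\mathcal S$ *thin* if some member has at most one attacker in $G_1[S]$. Only thin sets can expose attacks of $G$. The *load* of a pair is the sum of the sizes of the thin sets containing it. By (1) applied to $G_1$, the expected total load is at most

$$|\mathcal S|\max_{s\ge2}s^5(1-r)^{s-2}=O(n^2).$$

Put $t=\sqrt{\log n}$. By Markov's inequality, w.h.p. only $o(n^2)$ pairs have load above $t$. Thus $\Omega(n^2)$ pairs have load at most $t$ and are not themselves in $\mathcal S$. Amongst them, choose $\Omega(n)$ disjoint pairs $e_1,e_2,\dots$.

Let $W_i$ be the union of $e_i$ and the thin sets containing it. Then $|W_i|\le t+2$, so $W_i$ meets at most $t$ other chosen pairs. A graph of average degree at most $2t$ has an independent set containing at least a fraction $1/(2t+1)$ of its vertices. We can therefore retain $\Omega(n/t)$ indices such that $W_i\cap e_j=\emptyset$ whenever $i\ne j$.

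Let $E_i$ be the event that neither member of $e_i$ attacks itself, and that $G_2$ contains both attacks on every pair inside $W_i$ that meets $e_i$. These events are independent, and each has probability at least $(1-\sigma)^2r^{4(t+2)}=n^{-o(1)}$. Hence w.h.p. $n^{1-o(1)}$ of them occur.

If $E_i$ occurs, the two attacks on $e_i$ are critical. Any thin set $S\supseteq e_i$ has at least three members, because $e_i\notin\mathcal S$. By $E_i$, each member of $S$ has at least two attackers in $G[S]$. So neither attack is exposed. □

## 6. STREAMS OF LABELLINGS

In the passive setting of [17], labellings are drawn from a source distribution, which amounts to a distribution of expressed sets. We assume independent draws. The waiting time is then a coupon collector problem in which a draw may bring several coupons, namely the attacks that it exposes.

**THEOREM 10 (COUPONS).** *Let $R$ be a random subset of a set of $M$ elements. Suppose that $|R|\le\ln^2M$ always, and that $\mathbb E|R|\le x$, where $0<x\le\ln^2M$. If $Q\le(1-\varepsilon)(M/x)\ln M$, then $Q$ independent copies of $R$ leave at least $M^{\varepsilon^2/2}$ elements uncovered with probability $1-o(1)$ as $M\to\infty$, uniformly in the distribution of $R$.*

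PROOF. Write $\pi_e=\Pr(e\in R)$, $\pi_{ef}=\Pr(e,f\in R)$ and $\pi=(1+\varepsilon)x/M=o(1)$. At least $\varepsilon M/(1+\varepsilon)$ elements satisfy $\pi_e\le\pi$.

For each such $e$, we have $\sum_f\pi_{ef}\le\pi\ln^2M$, so $\pi_{ef}>\pi/\ln^2M$ for at most $\ln^4M$ elements $f$. We can thus select greedily $M^{1-o(1)}$ elements with $\pi_e\le\pi$ and with $\pi_{ef}\le\pi/\ln^2M$ for any two of them.

Let $Y$ count the selected elements left uncovered. Then

$$\mathbb EY\ge M^{1-o(1)}(1-\pi)^Q\ge M^{\varepsilon^2-o(1)}.$$

For distinct selected $e,f$, the probability that both are uncovered, divided by the product of their separate probabilities, is

$$\Big(\frac{1-\pi_e-\pi_f+\pi_{ef}}{(1-\pi_e)(1-\pi_f)}\Big)^Q\le(1+2\pi_{ef})^Q\le\exp(2/\ln M).$$

Hence $\operatorname{Var}Y=o((\mathbb EY)^2)$, and Chebyshev's inequality gives the claim. □

**THEOREM 11 (WAITING TIME).** *Let $T=2\kappa\ln(1/q)\,n^2$.*

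*(a) W.h.p. a random source graph $G$ has the following two properties. For every source distribution, at most $(1-\varepsilon)T$ draws determine $G$ with probability $o(1)$. For some source distribution of full support, $\lceil(1+\varepsilon)T\rceil$ draws determine $G$ with probability $1-o(1)$.*

*(b) If the distribution of expressed sets does not depend on the random source graph, then any method using $o(n^2\log n)$ draws succeeds with probability $o(1)$. Drawing key labellings uniformly succeeds w.h.p. after $\lceil(1+\varepsilon)n^2\ln n\rceil$ draws.*

PROOF. Let $R$ be the set of critical attacks exposed by one draw, and let $M=M(G)$. By Theorems 3 and 5, w.h.p. $G$ is such that $|R|\le\beta(G)\le\ln^2M$ always.

(a) Theorem 5 gives $(M/\beta(G))\ln M\ge(1-o(1))T$. Apply Theorem 10 with $x=\beta(G)$ and with $\varepsilon/2$ in place of $\varepsilon$. With probability $1-o(1)$, some critical attack remains unexposed, and then $G$ is not determined.

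Conversely, with probability $1-1/\log n$ draw uniformly from a smallest determining family, and otherwise draw uniformly from all sets. By Theorem 8, $\tau(G)\ln\tau(G)=(1+o(1))T$. A union bound shows that every member of the family appears within $\lceil(1+\varepsilon)T\rceil$ draws with probability $1-o(1)$.

(b) A fixed set of size $s\ge2$ exposes at most $s$ attacks, and none unless some member has at most one attacker in it. By (1), it exposes on average at most $s^3q^{s-2}$ attacks, which is bounded independently of $s$. Thus $\mathbb E|R|=O(1)$, where the expectation is over both the graph and the draw.

Given $Q=o(n^2\log n)$, choose $x\to\infty$ with $x\le\ln n$ and $Qx=o(n^2\log n)$. By Markov's inequality, w.h.p. $\mathbb E(|R|\mid G)\le x$. Theorem 10 shows that $n^{\Omega(1)}$ critical attacks remain unexposed w.h.p. As the sets are drawn independently of $G$, they can be regarded as the random choices of a learner, and Theorem 4 applies.

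The last claim is the coupon collector bound for $n(n+1)/2$ coupons. □

## 7. CONCLUSION

We determined how far the $n(n+1)/2$ key labellings can be reduced for dense random source graphs, and in particular for almost all argumentation graphs. No fixed fraction can be saved in one round. Two rounds save a factor of order $\log n$, and this order cannot be improved by further rounds or by a determining family chosen with knowledge of the graph. We also found the leading constants for the smallest determining family and for the most favourable stream.

All the lower bounds have the same cause. A typical graph has quadratically many critical attacks, each of them must be exposed, and one labelling exposes only logarithmically many.

The leading constant for active learning remains open: for uniformly random graphs, it lies between $3/16$ and $3/4$. Further questions concern attack probabilities that vanish as $n$ grows, and semantics other than the grounded one.
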